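# Learning to Coordinate in Multi-Stage Multi-Agent Decision Problems with Single-Stage Coordination Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable elimination solves a single-stage coordination problem in linear time when its graph has bounded induced width. In sequential problems, the optimal value function does not inherit this factorization. We prove that every multi-agent MDP of bounded induced width and fixed horizon is nevertheless, up to any error ε, a single-stage coordination problem *on the same graph*, with action sets whose size is independent of the number of agents. Degrees, reward weights, coupling strengths and noise correlations may be arbitrary. This gives a linear-time approximation scheme for the centralized optimum. For factored transition kernels, it also gives a learner whose regret does not depend on the number of agents. The running time is doubly exponential in a power of 1/ε, and we show under a standard complexity assumption that a double exponential is necessary, even for two stages on a tree.

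## 1. Introduction

A team of agents often earns a sum of local rewards, each determined by a few of its members. If the team acts only once, this structure is a *coordination graph*, and *variable elimination (VE)* finds the best joint action at a cost exponential only in the induced width. Bargiacchi et al. (2018) built on VE to obtain MAUCE, a learning algorithm for repeated single-stage problems. They observed that sequential value functions do not factorize exactly, and named quality guarantees for learning in *multi-agent MDPs (MMDPs)* as their next goal.

Their wind farm shows why this goal is difficult. Suppose that the turbines have states, and that a central controller affects all of them. The controller raises the induced width by at most one, so the single-stage problem stays easy. With several stages, however, a turbine must anticipate the controller's next decision, which depends on the random next state of the whole farm. The natural remedy of planning within small neighborhoods is unavailable, since every two agents are at distance at most two.

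In this paper we show that bounded induced width is enough. Each agent chooses a *plan*, which specifies its behavior on a shared tree of sampled scenarios. Choosing the plans is a single-stage problem on the original graph (Section 4). Standard analyses would require a number of scenarios proportional to the number of agents $m$, which would make VE exponential in $m$.

We prove in Section 5 that a number of scenarios independent of $m$ approximates the optimal value function at all states and joint actions simultaneously (Theorem 1). One run of VE per decision is therefore near-optimal among *all* centralized policies. The result extends to discounted problems and to planar and minor-free graphs. A second bound covers graphs of any width when noise is independent and influence is evenly spread (Theorem 2). For fixed width, horizon and local problem size, we obtain a learner with regret $O(\sqrt{T\log T})+\varepsilon T$ and linear time per decision (Theorem 3).

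Section 6 shows that the form of these guarantees is forced. On trees, the cost must be doubly exponential in $1/\varepsilon$ (Theorem 4). On a chain with binary actions, no polynomial-time learner has regret $\mathrm{poly}(m)\,T^{1-c}$ (Theorem 5).

## 2. Related Work

Later work on multi-agent bandits retains the single stage (Verstraeten et al., 2020; Jin et al., 2024). Sequential methods based on coordination graphs postulate an additive value function (Guestrin et al., 2002; Kok & Vlassis, 2006; Böhmer et al., 2020), so their quality depends on how well that postulate holds. Chen & Peng (2025) characterize when the value of a given policy is additive. Regret bounds for factored MDPs assume a multi-stage planner or enumerate joint states (Osband & Van Roy, 2014; Tian et al., 2020). Deng et al. (2022) obtain efficiency by assuming a linear optimal value function.

For networked agents, Qu et al. (2020) reach stationary points among local policies. Zhang et al. (2023) approach the global optimum of an entropy-regularized objective, under a condition on interaction strength. Both methods are exponential in the size of a neighborhood. If degree *and* width are bounded, an approximation scheme follows easily by cutting the graph into constant-size pieces, as in Lipton & Tarjan (1980). Theorem 1 needs no degree bound, and Theorem 2 needs no width bound.

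Approximation schemes are known for single-stage problems (Baker, 1994; Romero et al., 2021) and for influence diagrams of bounded treewidth (Mauá et al., 2012). In the latter, observations count towards the width, which excludes policies that see the joint state. To our knowledge, no scheme was known for MMDPs of bounded induced width.

We borrow several tools. Scenario trees and their usual analysis come from Kearns et al. (2002) and Kleywegt et al. (2002). Lemma 3 is a form of a theorem of Dvořák & Sereni (2020). Lemma 4 adapts the mistake-bound covering argument of Zhang (2002), and we apply it layer by layer in the manner of Bartlett (1998). The regret analysis is the usual optimistic one. Theorem 4 uses the algebraic verification of Lund et al. (1992) and the competing-prover argument of Feige & Kilian (1997).

## 3. Background

Each of $m$ agents has a local state in $S$ and a local action in $A$. Let $X=S\times A$ and $k=|X|\ge2$. We write $x=(s,a)\in X^m$ for a joint state and action.

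**Definition 1.** *An MMDP with horizon $H$ consists of the following.*

- *Reward groups $\mathcal D^1,\dots,\mathcal D^\rho$. At step $h$, group $e$ has mean reward $f_h^e(x)\in[0,r^e]$, which depends only on the agents in $\mathcal D^e$. The team's mean reward is $f_h=\sum_e f_h^e$, and $\sum_e r^e\le1$.*
- *Transition groups $\mathcal P_i\ni i$. The next state of agent $i$ is $g_{h,i}(x,\xi_h)$, which depends on $x$ only through the agents in $\mathcal P_i$. The noise variables $\xi_1,\dots,\xi_{H-1}$ are independent, with arbitrary laws.*

*Every group has at most $d$ agents, where $d\ge2$.*

The normalization is that of Bargiacchi et al. (2018). All agents may read the same noise, as turbines share the wind. We speak of *independent noise* if $\xi_h$ has $m$ independent coordinates and $g_{h,i}$ reads only the $i$th. This is the usual factored MDP, with kernel $P_h=\prod_iP_{h,i}$.

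The optimal values over all centralized policies satisfy $V_{H+1}=0$ and
$$Q_h(x)=f_h(x)+\mathbb E\,V_{h+1}(g_h(x,\xi_h)),\qquad V_h(s)=\max_aQ_h(s,a).$$

**Definition 2.** *The interaction graph joins agents that share a group. It has induced width at most $w$ if we can order the agents and add edges so that the later neighbors of each agent are pairwise adjacent and number at most $w$.*

At width $w\ge1$ we take $d=w+1$, and we assume that the order is given. Arithmetic operations, noise draws and local evaluations have unit cost. Norms are maximum norms.

**Definition 3.** *The regret over $T$ episodes is the expectation of $V_1(s_1)-\sum_hf_h(x_h)$, summed over the episodes. Initial states are arbitrary.*

We measure how much an agent can matter by its *influence*. Set $c_{H+1}(i)=0$ and
$$c_h(i)=\sum_{e:\,i\in\mathcal D^e}r^e+\sum_{j:\,i\in\mathcal P_j}c_{h+1}(j).$$
These numbers depend only on the groups and ranges. Let $L=2d^H$.

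**Lemma 1.** *We have $c_{h+1}(i)\le c_h(i)$ and $\sum_ic_h(i)\le L$. Moreover,*
$$|V_h(s)-V_h(s')|\le\sum_{i:\,s_i\ne s_i'}c_h(i).$$

*Proof.* Use backward induction. Monotonicity is immediate. Summing the definition gives $\sum_ic_h(i)\le d(1+\sum_ic_{h+1}(i))$, so each sum is at most $d+\dots+d^H\le L$.

Apply the same action and noise to $s$ and $s'$. Rewards and next states can differ only for groups that meet $\{i:s_i\ne s'_i\}$. The induction hypothesis gives the stated bound for $|Q_h(s,a)-Q_h(s',a)|$, and maximizing over $a$ preserves it. □

## 4. Multi-Agent Upper Confidence Planning

Our learner, *multi-agent upper confidence planning (MAUCP)*, is for MMDPs with independent noise. It knows the groups and ranges, and observes the states and local rewards. An observed local reward lies in $[0,r^e]$ and has conditional mean $f_h^e(x)$. Different local rewards may be correlated.

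For each group, step and local configuration, MAUCP counts the earlier visits $u$ and computes
$$\beta=\min\{1,\sqrt{\ell/u}\},\qquad \ell=k+\log(Hk^dT),$$
with $\beta=1$ if $u=0$. Denote this value by $\beta_h^e(x)$ for a reward group and by $\beta_h^i(x)$ for a transition group. It also keeps the empirical means $\hat f_h^e$ and kernels $\hat P_{h,i}$, with any valid value for unvisited entries.

The *optimistic model* $M^+$ has kernel $\hat P_h=\prod_i\hat P_{h,i}$ and reward $\hat f_h+\Delta_h$, where
$$\Delta_h(x)=\sum_er^e\beta_h^e(x)+\sum_ic_{h+1}(i)\beta_h^i(x).$$
It has the original interaction graph. Its reward ranges are $2r^e$ on $\mathcal D^e$ and $c_1(i)$ on $\mathcal P_i$, which total at most $L+2$.

**Algorithm 1 (MAUCP).** In each episode:

1. Build $M^+$ and divide its rewards by $L+2$.
2. Draw fresh scenarios for this model.
3. At each step, play the joint action returned by Algorithm 2.
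4. Update the counts and estimates.

Step 3 must plan over exponentially many states and actions. We now describe the planner, for any MMDP of Definition 1.

### 4.1. Maximizing $Q_h(s,a)$

For each $h<H$, draw $n_h$ independent copies $\xi_h^1,\dots,\xi_h^{n_h}$ of $\xi_h$, called *scenarios*. The *sampled model* replaces $\xi_h$ by a uniform choice among them. Let $\tilde Q_h$ and $\tilde V_h$ be its optimal values. Lemma 1 applies to it, with the same influences.

The scenario tree from step $h$ has a node $\nu=(j_h,\dots,j_{l-1})$ for each sequence of scenario indices, where $h\le l\le H$. This node has level $l(\nu)=l$ and probability $p_\nu=1/(n_h\cdots n_{l-1})$. The root is the empty sequence. The number of nodes satisfies
$$N_H=1,\qquad N_h=1+n_hN_{h+1}.$$

A *plan* $b_i$ assigns a pair $x_i(\nu)=(s_i(\nu),a_i(\nu))$ to each node. Plans may misstate the next state, but pay a penalty for doing so:
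$$U_h(b)=\sum_e\sum_\nu p_\nu f^e_{l(\nu)}(x(\nu))-\sum_i\sum_{\nu,j}p_{\nu j}\,c_{l(\nu)+1}(i)\,\mathbf 1\{s_i(\nu j)\ne g_{l(\nu),i}(x(\nu),\xi^j_{l(\nu)})\}.$$
The last sum runs over the children $\nu j$ of all nodes. The term indexed by $e$ involves only the plans of $\mathcal D^e$, and the term indexed by $i$ only those of $\mathcal P_i$. Thus $U_h$ is a coordination graph with the original groups.

**Algorithm 2 (scenario variable elimination, SVE).** Given $h$ and $s$:

1. Allow each agent the plans with $s_i(\emptyset)=s_i$.
2. Maximize $U_h$ by VE.
3. Return the root actions $a(\emptyset)$.

At width $w$, this takes $O(w(m+\rho)N_hk^{(w+1)N_h})$ operations. The next lemma shows that the output maximizes $\tilde Q_h(s,\cdot)$.

**Lemma 2.** *For all $h$, $x$ and $s$,*
$$\tilde Q_h(x)=\max_{b:\,x(\emptyset)=x}U_h(b),\tag{1}$$
$$\tilde V_h(s)=\max_b\Big[U_h(b)-\sum_ic_h(i)\mathbf 1\{s_i(\emptyset)\ne s_i\}\Big].\tag{2}$$

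*Proof.* Equation (1) is clear for $h=H$. Given (1), the right side of (2) is $\max_{s'}[\tilde V_h(s')-\sum_{i:s_i'\ne s_i}c_h(i)]$, which equals $\tilde V_h(s)$ by Lemma 1.

For (1) at $h<H$, fix the root. The $n_h$ subtrees can then be optimized separately. By (2) at step $h+1$, subtree $j$ and its incoming penalty contribute $\tilde V_{h+1}(g_h(x,\xi_h^j))/n_h$. Adding $f_h(x)$ gives $\tilde Q_h(x)$. □

## 5. Bounds Independent of the Number of Agents

### 5.1. Bounded Induced Width

**Theorem 1.** *Let the MMDP have induced width at most $w\ge1$, and let $\varepsilon\in(0,1)$. Set*
$$\delta=\frac{\varepsilon}{5H^2(L+1)},\qquad t=\Big\lceil\frac{w(w+1)}\delta\Big\rceil^w,\qquad n_h=\Big\lceil\frac{t(1+N_{h+1})\log k}\delta\Big\rceil^{5t},$$
*working backwards from $N_H=1$. These numbers depend only on $w,k,H,\varepsilon$, and*
$$\mathbb E\max_h\|\tilde Q_h-Q_h\|\le\varepsilon.$$

A union bound over the $k^m$ values of $x$ is too expensive. Instead, we show that these values produce few distinguishable outcomes on any sample. We first reduce to a shallow forest, and then control agents with arbitrarily many children.

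**Lemma 3.** *Consider a graph of induced width at most $w$ and an integer $J\ge1$. There is a random set $Z$, containing each agent with probability at most $w/J$, whose complement can be arranged in a rooted forest such that:*

- *every root-to-leaf path has at most $J^w$ agents;*
- *of any two adjacent agents, one is an ancestor of the other.*

*Proof.* Add the edges of Definition 2, and direct each edge towards its later endpoint. By induction on $w$, we construct $Z$ so that directed paths avoiding it have at most $J^w$ agents. For $w=0$, take $Z=\emptyset$.

Otherwise let $\lambda(i)$ be the directed distance from $i$ to the nearest agent with no later neighbor. We claim that each edge $i\to u$ has $\lambda(u)\in\{\lambda(i)-1,\lambda(i)\}$. The lower bound is immediate. For the upper bound, work backwards through the order, and choose an edge $i\to p$ with $\lambda(p)=\lambda(i)-1$. If $u\ne p$, these two agents are adjacent. If $u\to p$, then $\lambda(u)\le\lambda(p)+1$. If $p\to u$, then $\lambda(u)\le\lambda(p)$ by the claim for $p$.

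Each level set of $\lambda$ has induced width at most $w-1$, since $p$ lies outside the level of $i$. Put into $Z$ all levels in a uniformly random residue class modulo $J$, together with the set that the induction gives within each level. An agent is included with probability at most $1/J+(w-1)/J$. A surviving directed path meets fewer than $J$ levels, and has at most $J^{w-1}$ agents in each.

Let the parent of a surviving agent be its earliest surviving later neighbor. Its other surviving later neighbors are later neighbors of that parent, and so are ancestors by backward induction. Paths towards a root are directed paths, which bounds their length. □

An *$r$-net* of a set of vectors is a set that has a point within distance $r$ of each of them.

**Lemma 4.** *Let $\mathcal A_u\subseteq[0,W_u]^N$ be finitely many nonempty sets, each of size at most $e^E$, and let $W=\sum_uW_u$. For $\eta>0$, the set of sums $\sum_u\mathcal A_u$ has an $\eta W$-net in $[0,W]^N$ of size at most $(2N+1)^{E/(2\eta^2)}$.*

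The bound does not depend on the number of summands.

*Proof.* Discard summands with $W_u=0$, and fix a target $z=\sum_uz_u$. Maintain a distribution $\pi_u$ on each $\mathcal A_u$, initially uniform, and let $\mu$ be the sum of their means. While some coordinate $l$ and sign $\sigma$ satisfy $\sigma(z-\mu)_l>\eta W$, update every distribution by
$$\pi_u'(y)\propto\pi_u(y)\exp(4\eta\sigma y_l/W_u).$$
The potential $\sum_uW_u\log(1/\pi_u(z_u))$ is nonnegative and starts at no more than $WE$. By Hoeffding's lemma, an update changes it by at most
$$-4\eta\sigma(z-\mu)_l+2\eta^2W<-2\eta^2W.$$
There are therefore at most $E/(2\eta^2)$ updates. The final $\mu$ lies in $[0,W]^N$, is within $\eta W$ of $z$, and is determined by the sequence of pairs $(l,\sigma)$. Counting these sequences proves the lemma. □

**Lemma 5.** *Let*
$$F(x,\xi)=\max_{b\in Y^m}\sum_e\phi_e(x,b,\xi).$$
*Suppose that each $\phi_e$ reads $(x,b)$ on a clique of a graph of induced width at most $w\ge1$, and takes values in a fixed interval of length $R_e$, where $\sum_eR_e\le1$. Let $B=\log(|X||Y|)\ge1$ and $0<\delta\le1/2$. Put $t=\lceil w(w+1)/\delta\rceil^w$, $\theta=\lceil tB/\delta\rceil$ and $n=\theta^{5t}$. For independent copies $\xi^j$ of any random variable $\xi$,*
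$$\mathbb E\max_x\Big|\frac1n\sum_{j=1}^nF(x,\xi^j)-\mathbb EF(x,\xi)\Big|\le5\delta.$$

*Proof.* Shift each $\phi_e$ into $[0,R_e]$. By symmetrization, it suffices to prove for every fixed sample that
$$\mathbb E_\sigma\max_x\Big|\frac1n\sum_j\sigma_jF(x,\xi^j)\Big|\le\frac52\delta,\tag{3}$$
where the $\sigma_j$ are independent uniform signs.

*Reduction to a forest.* Apply Lemma 3 with $J=\lceil w(w+1)/\delta\rceil$. Each clique meets $Z$ with probability at most $\delta$. Hence, for some $Z$, the terms meeting it have total range at most $\delta$. Remove these terms, which changes $F$ by at most $\delta$. Each remaining term lies along a root-to-leaf path, and we attach it to its deepest agent.

Let $W_v$ be the total range attached within the subtree of $v$. A *context* $y$ for $v$ fixes $(x_i,b_i)$ at all proper ancestors of $v$. Let $F_v(x;j,y)$ be the sum of the subtree's terms in scenario $j$ and context $y$, maximized over the subtree's $b$-variables. As $x$ varies on the subtree, the vectors $(F_v(x;j,y))_{j,y}$ form a set $\mathcal A_v$. They have at most $N=ne^{tB}$ coordinates.

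*Covering.* Put $\eta=\delta/t$ and $\Gamma=\eta^{-2}\log(2N+1)$. We claim that if the subtree of $v$ has height $s$, counted in agents, then $\mathcal A_v$ has an $s\eta W_v$-net of size at most $\exp(\Gamma^s)$, with entries in $[0,W_v]$.

The vectors of all children $u$ of $v$ have the same coordinates $(j,y,x_v,b_v)$. Apply Lemma 4 to the children's nets. This gives an $s\eta W_v$-net of $\sum_u\mathcal A_u$, of size at most $\exp(\Gamma^s/2)$ and with entries in $[0,\sum_uW_u]$. For a leaf, use the zero vector. For each $x_v$, consider the map
$$z\longmapsto\Big(\max_{b_v}\Big[\sum_{e\text{ attached to }v}\phi_e(y,x_v,b_v,\xi^j)+z(j,y,x_v,b_v)\Big]\Big)_{j,y}.$$
These maps do not increase distances, and their images of $\sum_u\mathcal A_u$ together form $\mathcal A_v$. Their images of the net therefore form a net of $\mathcal A_v$, with entries in $[0,W_v]$. There are $|X|\le e^B\le e^{\Gamma/2}$ maps, which proves the claim.

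*Conclusion.* A root $v$ has only the empty context, and its height is at most $t$. The maximal inequality for finitely many Rademacher sums bounds its contribution to (3) by
$$t\eta W_v+W_v\sqrt{2(\Gamma^t+\log2)/n}\le W_v\big(\delta+2\sqrt{\Gamma^t/n}\big).$$
We have $t\ge4$, $tB\le\theta/2$ and $\theta\ge4/\delta\ge8$. Thus
$$\log(2N+1)\le\log3+5t\log\theta+tB\le\theta^2.$$
Since $1/\eta\le\theta$, it follows that $\Gamma\le\theta^4$ and $\sqrt{\Gamma^t/n}\le\theta^{-t/2}\le\delta/4$. Summing over the roots and adding $\delta$ for the removed terms gives (3). □

*Proof of Theorem 1.* Fix $h<H$ and condition on the scenarios of later steps. Consider $F(x,\xi)=\tilde V_{h+1}(g_h(x,\xi))$. By (2), it has the form required in Lemma 5, with the original groups and $Y=X^{N_{h+1}}$, apart from scaling. At each level of the tree, the rewards have total range at most $1$ and the penalties at most $L$. We can therefore apply Lemma 5 to $F/(H(L+1))$. It shows that
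$$e_h=\max_x\Big|\frac1{n_h}\sum_jF(x,\xi_h^j)-\mathbb E_{\xi_h}F(x,\xi_h)\Big|$$
has expectation at most $5\delta H(L+1)=\varepsilon/H$. The Bellman equations give
$$\|\tilde Q_h-Q_h\|\le e_h+\|\tilde Q_{h+1}-Q_{h+1}\|.$$
As $\tilde Q_H=Q_H$, every error is at most $\sum_he_h$. □

**Corollary 1.** *For fixed $w$ and $H$, SVE implements a policy with expected loss at most $\varepsilon$ from every initial state, using*
$$(m+\rho)\exp\big((2+\log k)^{\mathrm{poly}(1/\varepsilon)}\big)$$
*operations per decision. For stationary infinite-horizon problems with discount $\gamma<1$, loss $\varepsilon$ is attained with $C(w,k,\gamma,\varepsilon)(m+\rho)$ operations per decision.*

*Proof.* The loss of a policy is $\mathbb E\sum_h[V_h(s_h)-Q_h(x_h)]$. For SVE, each term is at most $2\|\tilde Q_h-Q_h\|$, so we use Theorem 1 with accuracy $\varepsilon/(2H)$. Both $t$ and $1/\delta$ are polynomial in $1/\varepsilon$, and
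$$\log N_h\le(5t+1)\log N_{h+1}+O\big(t\log(t(2+\log k)/\delta)\big).$$
Hence $N_1\le(2+\log k)^{\mathrm{poly}(1/\varepsilon)}$, which gives the running time.

In the discounted case, use the rewards $\gamma^{h-1}f$ up to a horizon $H$. Then $Q_1$ is within $\gamma^H/(1-\gamma)$ of the optimal discounted function $Q^\gamma$. Always acting greedily for $\tilde Q_1$ loses at most $2\|\tilde Q_1-Q^\gamma\|/(1-\gamma)$. Choose $H$ and the accuracy in terms of $\gamma$ and $\varepsilon$. □

**Corollary 2.** *Fix $k$, $H$ and $\varepsilon$. If the interaction graph is planar, or excludes any fixed minor, expected loss $\varepsilon$ is attainable in polynomial time per decision.*

*Proof.* Groups are cliques, so $d$ is bounded. For any $J\ge2$, the vertices can be split in polynomial time into $J$ classes such that deleting any one class leaves induced width $O(J)$ (Demaine et al., 2005). Choose a class $Z$ with $\sum_{i\in Z}c_1(i)\le L/J$.

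Before evaluating rewards or transitions, overwrite the coordinates of $x$ in $Z$ by a fixed value, giving $x^Z$. This defines an MMDP on the remaining agents. Its values satisfy $|Q'_h(x)-Q_h(x^Z)|\le\|Q'_{h+1}-Q_{h+1}\|$. The coupling in Lemma 1 gives $|Q_h(x^Z)-Q_h(x)|\le L/J$. Thus $\|Q'_h-Q_h\|\le HL/J$. Take $J=\lceil4H^2L/\varepsilon\rceil$, apply Theorem 1 to the smaller model with accuracy $\varepsilon/(4H)$, and act greedily. □

### 5.2. Arbitrary Graphs

With independent noise, the reduction can also work at large width, although another single-stage solver must then replace VE. Call an MMDP *$\kappa$-balanced* if each agent belongs to at most $d$ transition groups, and to reward groups of total range at most $\kappa/m$. Expanders and complete reward graphs are allowed.

**Theorem 2.** *For a $\kappa$-balanced MMDP with independent noise and $n_h=n$,*
$$\mathbb E\max_h\|\tilde Q_h-Q_h\|\le H\kappa d^H\sqrt{\frac{\log(2k)}{2n}}.$$

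*Proof.* The definition of influence gives $c_h(i)\le\kappa d^H/m$. For fixed $x$, the average $\frac1n\sum_jV_{h+1}(g_h(x,\xi_h^j))$ depends on $nm$ independent coordinates. By Lemma 1, each changes it by at most $\kappa d^H/(nm)$. By the bounded-differences inequality, its deviation from its mean is sub-Gaussian with variance proxy $\kappa^2d^{2H}/(4nm)$.

The largest absolute deviation $e'_h$ over $x$ therefore satisfies
$$\mathbb Ee_h'\le\kappa d^H\sqrt{\frac{\log(2k^m)}{2nm}}\le\kappa d^H\sqrt{\frac{\log(2k)}{2n}}.$$
Finally, sum the inequalities $\|\tilde Q_h-Q_h\|\le e'_h+\|\tilde Q_{h+1}-Q_{h+1}\|$. □

### 5.3. Regret

**Theorem 3.** *Let the MMDP have independent noise and induced width at most $w$. Run MAUCP with the scenario counts of Theorem 1 for accuracy $\varepsilon/(2H(L+2))$. Each decision takes $C(w,k,H,\varepsilon)(m+\rho)$ operations, and the regret is at most*
$$8H(L+1)^2\sqrt{\ell k^dT}+\varepsilon T.$$

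*Proof.* Let $Q^+$, $V^+$ and $c^+$ be the values and influences of $M^+$ before rescaling. The influences are the same in every episode. They satisfy $c\le c^+$ and
$$\sum_er^e+\sum_ic_1^+(i)\le1+(L+2)L=(L+1)^2.\tag{4}$$

Measure the error of a reward estimate by $|\hat f_h^e-f_h^e|/r^e$, and that of a kernel by total variation. Call a group *bad* if one of its errors ever exceeds the corresponding $\beta$. Apply the Azuma–Hoeffding inequality along successive visits, with a union bound over steps, configurations, counts and subsets of $S$. A group is bad with probability at most $Hk^dT2^ke^{-2\ell}\le1/T$. Hence
$$\Phi=\sum_{e\text{ bad}}r^e+\sum_{i\text{ bad}}c_1^+(i)\qquad\text{satisfies}\qquad\mathbb E\Phi\le(L+1)^2/T.$$

Put $\Delta_h^+=\sum_er^e\beta_h^e+\sum_ic_1^+(i)\beta_h^i$, so that $\Delta_h\le\Delta_h^+$. Coupling the product kernels coordinate by coordinate and using Lemma 1, we obtain
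$$|\hat f_h-f_h|+|(\hat P_h-P_h)V_{h+1}|\le\Delta_h+\Phi,$$
$$|\hat f_h-f_h|+|(\hat P_h-P_h)V^+_{h+1}|\le\Delta_h^++\Phi.$$
By backward induction, the first inequality gives $V_1\le V_1^++H\Phi$.

Let $\mathcal E$ be the largest error of the sampled values for $Q^+$, on the original scale. Theorem 1 gives $\mathbb E\mathcal E\le\varepsilon/(2H)$. By Lemma 2 and the second inequality,
$$V_h^+(s_h)\le Q_h^+(x_h)+2\mathcal E\le f_h(x_h)+P_hV_{h+1}^+(x_h)+2\Delta_h^+(x_h)+\Phi+2\mathcal E.$$
The function $V^+$ is fixed before the episode, so its terms telescope in expectation. The regret of the episode is thus at most
$$2\,\mathbb E\sum_h\Delta_h^+(x_h)+2H\,\mathbb E\Phi+\varepsilon.$$

A configuration visited $u$ times contributes at most $3\sqrt{\ell u}$ to the sum of its $\beta$-values. By Cauchy–Schwarz, each group and step contributes at most $3\sqrt{\ell k^dT}$ over all episodes. Using (4), the regret is at most $H(L+1)^2(6\sqrt{\ell k^dT}+2)+\varepsilon T$. □

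The same proof covers $\kappa$-balanced MMDPs on any graph, given an exact single-stage solver. Their rescaled optimistic models are $d\kappa$-balanced, so Theorem 2 can replace Theorem 1.

**Corollary 3.** *For fixed $w,k,H$, MAUCP attains regret $o(T)$, uniformly in $m$, in total time $O((m+\rho)T^2)$.*

*Proof.* Let $\varepsilon$ tend to zero so slowly that $C(w,k,H,\varepsilon)=O(T)$. □

## 6. Hard Instances

We now examine whether these costs can be avoided. Both families below have two stages, induced width one and single-agent transition groups.

### 6.1. Two-Stage Tree

**Theorem 4.** *There are MMDPs on trees, with $H=2$, shared noise and $k\le\mathrm{poly}(1/\varepsilon)$, for which the following hold.*

*(a) The sampled model needs $2^{\Omega(1/\varepsilon)}$ scenarios to reach expected error $\varepsilon$.*

*(b) Suppose an algorithm finds, with probability $2/3$, an action with $Q_1(s,a)\ge V_1(s)-\varepsilon$, in time $\exp(\exp(o(1/\varepsilon)))$ times a polynomial in the size of the local tables. Then 3-SAT on $n$ variables has a randomized algorithm running in time $\exp(n^{o(1)})$.*

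The conclusion of (b) contradicts the randomized exponential time hypothesis.

*Proof.* Take a 3-CNF formula whose variables are indexed by $\{0,1\}^t$. Let $\mathbb F$ be a field of prime size $q\in[2t,4t]$. The agents are the strings over $\mathbb F$ of length at most $t$, and the children of $v$ are the strings $v\alpha$.

At step 1 there is no reward. Each leaf $v$ chooses $z(v)\in\mathbb F$, which becomes its state. The noise is a uniformly random clause. An agent at depth $l<t$ receives as its state bit $l+1$ of the index of each of the clause's three variables. The root also receives the signs of the literals.

At step 2, for each of the three indices $j$, every internal agent $v$ announces an affine map $\psi_v:\mathbb F\to\mathbb F$. The *claim* of an internal agent at depth $l$ is $\psi_v(j_{l+1})$. The claim of a leaf is $z(v)$. There are two kinds of reward.

- The edge from $v$, at depth $l$, to $v\alpha$ pays $q^{-(l+1)}/(t+1)$ if the child's claim equals $\psi_v(\alpha)$ for all three indices.
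- The root pays $1/(t+1)$ if its three claims are Boolean and satisfy the clause.

The ranges sum to one, and $k=\mathrm{poly}(t)$.

*A satisfiable formula gives $V_1=1$.* Let $z$ be the multilinear extension of a satisfying assignment to $\mathbb F^t$. The maps $\psi_v(\alpha)=z(v,\alpha,j_{l+2},\dots,j_t)$ earn every reward.

*If every assignment violates at least a fraction $\zeta$ of the clauses, then*
$$V_1\le1-\frac{\zeta}{4(t+1)}.\tag{5}$$
To see this, fix any choice $z$ and an index $j$. Define the *cost* of a family $(\psi_v)$ as the expected number of edge equalities it violates on a uniformly random root-to-leaf path.

Consider two families with different root claims. Distinct affine maps agree in at most one point. With probability at least $1-t/q\ge1/2$, the path avoids this point at every agent where the two maps differ. On such a path, one of the families must violate an equality. Otherwise their claims would differ all the way to the leaf, where both equal $z(v)$. The two costs therefore sum to at least $1/2$.

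It follows that at most one root claim for $j$ can be made at cost below $1/4$. Assign that value to variable $j$ if it exists and is Boolean, and assign $0$ otherwise. On a clause that this assignment violates, the team either misses the root reward or uses a family of cost at least $1/4$. It loses at least $1/(4(t+1))$ in both cases, which proves (5).

For (a), take both unit clauses for every variable, with the literal repeated three times. Then $\zeta=1/2$. A sample of at most $2^{t/2}$ clauses has distinct variables with probability at least $1/2$. It is then satisfiable, so $\tilde V_1=1$. The expected error is thus at least $1/(16(t+1))$, which exceeds $\varepsilon$ for some $t=\Omega(1/\varepsilon)$.

For (b), we use the PCP theorem (Arora et al., 1998). For a constant $\zeta>0$, it gives a polynomial-time map between 3-CNF formulas that preserves satisfiability and turns every unsatisfiable formula into one in which each assignment violates at least a fraction $\zeta$ of the clauses. Build our instance from the output, with $t=\Theta(\log n)$ and $\varepsilon=\zeta/(8(t+1))$. Its tables have size $2^{O(t\log t)}$.

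An $\varepsilon$-optimal action has value at least $1-\varepsilon$ if the formula is satisfiable, and at most $1-2\varepsilon$ otherwise. We can compute this value exactly by one run of VE per clause. The total time is $\exp(n^{o(1)})$. □

### 6.2. Two-Stage Chain

**Theorem 5.** *Consider chains with $H=2$, independent noise, two local actions and ten local states. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner running in time $\mathrm{poly}(m,T)$ has regret $\mathrm{poly}(m)\,T^{1-c}$ for any constant $c>0$.*

*Proof.* Max-Cut is NP-hard on graphs of maximum degree three (Yannakakis, 1978). Take such a graph on $\{1,\dots,m\}$, with $E$ edges, and place its vertices in order on a chain. If edge number $l$ joins $i<j$, give $i$ the *location* $3l$ and $j$ the location $-3l$. Let $M=3E+1$, and let $p$ be the largest power of $1/2$ not exceeding $1/(M(24m)^3)$.

Write $\delta_u$ for a point mass at the integer $u$, and define the signed measures
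$$\omega_u=\delta_{u-1}-2\delta_u+\delta_{u+1},\qquad \sigma_i=\sum_{u\text{ a location of }i}\omega_u,$$
$$\tau_i(a_i)=|\sigma_i|+a_i\sigma_i-4\deg(i)\,\delta_0.$$
Here $|\sigma_i|$ takes absolute values pointwise, and degrees refer to the Max-Cut graph. Each $\tau_i$ has total mass zero and absolute mass at most $24$. After the first action $a_i\in\{\pm1\}$, agent $i$ independently draws its state $z_i$ from the probability law $\delta_0+p\tau_i(a_i)$. At most ten values are possible, all in $[-M,M]$.

At step 2, with actions $y_i\in\{\pm1\}$, the $i$th reward is
$$\frac1m\Big(\frac12\mathbf 1\{y_i=y_{i+1}\}+\frac14+\frac{y_iz_i}{4mM}\Big),$$
where the indicator is $1$ for $i=m$. A disagreement costs $1/(2m)$, whereas the last terms total at most $1/(4m)$ in absolute value. Unanimity is therefore optimal, and
$$V_2=\frac34+\frac{|\sum_iz_i|}{4m^2M}.$$

For a signed measure $\tau$, put $I(\tau)=\sum_z|z|\tau(z)$. Expanding the convolution of the agents' laws gives
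$$\mathbb E\Big|\sum_iz_i\Big|=\sum_{K\subseteq\{1,\dots,m\}}p^{|K|}\,I\big(\ast_{i\in K}\tau_i(a_i)\big).$$
The terms with $|K|\ge3$ sum to a remainder $R(a)$ with
$$|R(a)|\le\sum_{j\ge3}\frac{(24mp)^j}{j!}\,jM\le M(24mp)^3\le p^2.$$

The second difference of $|z|$ is $2$ at zero and vanishes at other integers. As locations are multiples of three,
$$I(\omega_u\ast\omega_v)=2\omega_v(-u)=-4\cdot\mathbf 1\{u+v=0\}.$$
Hence $I(\sigma_i\ast\sigma_j)$ is $-4$ if $ij$ is an edge and $0$ otherwise. The terms with $|K|\le2$ thus sum to
$$\lambda_0+\sum_i\lambda_ia_i+8p^2\,\mathrm{cut}(a).$$
The coefficients are computable in polynomial time, and $|\lambda_i|\le12pM+576mp^2M\le1$ for $i\ge1$.

Cancel the linear terms by giving agent $i$ the first-step reward $1/(2m)-\lambda_ia_i/(4m^2M)$, which lies in $[0,1/m]$. Then
$$Q_1(s,a)=\text{constant}+\frac{8p^2\,\mathrm{cut}(a)+R(a)}{4m^2M}.$$
Every first action that is not a maximum cut loses at least $\varepsilon_0=6p^2/(4m^2M)$, which is inverse-polynomial in $m$.

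Simulate the supposed learner for a polynomial number $T$ of episodes, large enough that its regret is at most $\varepsilon_0T/3$. With probability at least $2/3$, one of its first actions is a maximum cut. Return the best cut played. □

## 7. Conclusion

We have shown that induced width, which makes single-stage coordination tractable, also makes multi-stage coordination approximable in linear time. The optimal value function is uniformly close to the maximum of a coordination graph over local plans of bounded size. This provides guarantees for learning in MMDPs, measured against the centralized optimum and independent of the number of agents. In the general model, a doubly exponential dependence on the accuracy is sufficient and, under a standard assumption, necessary.

The guarantees concern a fixed horizon or discount, additive error in the normalized reward, and centralized execution. The scenario counts of Theorem 1 are far too large to use directly, and we report no experiments. Theorem 4 relies on shared noise, and lets $k$ grow polynomially in $1/\varepsilon$. Whether a single exponential suffices for independent noise, or for fixed $k$, remains open.
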